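# Secret Writing on Dirty Paper for Two Readers: The Reach and the Limit of the Deterministic View

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Halabi, Liu, Georghiades and Shamai approximated the secrecy capacity of the degraded dirty-paper wiretap channel by way of a linear deterministic model, and asked how far their method extends to networks. We study this question for a secret message meant for two receivers. With one eavesdropper, we find the exact secrecy capacity of the binary linear deterministic model with uniform state and arbitrary channel matrices. The same formula gives the secrecy capacity of the scalar Gaussian model, for arbitrary gains, to within a universal constant. With three or more non-colluding eavesdroppers, no such approximation exists. We exhibit Gaussian channels, indexed by a gain parameter $\rho$, whose secrecy capacity is at most $\frac{11}{17}\log\rho+O(1)$ but rises to at least $\frac23\log\rho-O(1)$ after an arbitrarily small relative change of two gains. The case of two eavesdroppers remains open.

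**Index Terms.** Compound wiretap channel, dirty-paper coding, linear deterministic model, multicast, sum-difference inequality.

## I. Introduction

A transmitter that knows an additive interference in advance can use that knowledge in two ways. It can shield the receiver from the interference, as in Costa's writing on dirty paper [1]. It can also use the interference to confuse an eavesdropper [2], [3].

El-Halabi, Liu, Georghiades and Shamai [4] studied the combined problem through the linear deterministic model of [5]. They expressed the secrecy capacity of that model by matrix ranks and carried the optimal auxiliary variable over to the degraded Gaussian channel, losing at most half a bit. They closed by asking to what extent this method applies to larger networks.

Later work improved the achievable rates for one receiver [6], [7]. For several receivers, interference and secrecy have mostly been treated separately. Multicast on dirty paper without secrecy was studied in [8]–[10], which give bounds and, for several classes of channels, approximate capacities. Secret multicast without interference is the compound wiretap problem [11], [12]. There Khisti [13] showed that the pairwise upper bound can be loose, and bounded the secure degrees of freedom by $2/3$ for two antennas, two receivers and two eavesdroppers in general position. We know of no constant-gap result that covers known interference, secrecy and two receivers together.

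In this paper we add a second receiver to the model of [4]. With one eavesdropper the deterministic view succeeds, although it needs a new converse and an algebraic layer in the code. The answer involves three instances of the formula of [4]: one for each receiver, and one for a virtual receiver that sees what the two have in common. With three or more eavesdroppers the deterministic view fails, for every choice of code. It was noted in [5] that the deterministic model can fail when its ranks do not track the Gaussian determinants. In our examples the ranks do track the determinants, and the capacities still differ without bound.

Several ingredients come from earlier work. Our converse combines an argument of [8] with an auxiliary receiver in the sense of [14]. Our code adds a common linear hash, an idea of Körner and Marton [15], to superposition and Marton coding as used in [12]. Its analysis follows the random binning method of [16]. The impossibility proof rests on an inequality of Katz and Tao [17], [18], and the accompanying construction uses real interference alignment [19]. Etkin and Ordentlich [20] first used additive combinatorics to prove a loss at rational gains, for the interference channel.

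Section II treats one eavesdropper and Section III treats several. Section IV lists what remains open. Logarithms are to base 2.

## II. Two Readers and One Eavesdropper

### A. Discrete Memoryless Model

Consider a memoryless channel with input $X$, i.i.d. state $S$, legitimate outputs $Y_1,Y_2$ and eavesdropper outputs $Z_1,\dots,Z_J$. Write $\Xi$ for the column $(X,S)$. The message $W$ is uniform and independent of $S^n$, and a stochastic encoder maps $(W,S^n)$ to $X^n$. Both receivers must decode $W$ with vanishing error probability, and $\frac1nI(W;Z_j^n)\to0$ is required for each $j$. The supremum of the achievable rates is $C_s$. In Gaussian models we also require $\frac1n\mathbb E\|X^n\|^2\le1$.

We use one known coding theorem. Let $M$ be finite-valued and independent of $S^\ell$, and let $X^\ell$ be generated from $(M,S^\ell)$, meeting any power constraint for each value of $M$. Then $M$ is the input of an ordinary compound wiretap channel, and the lower bound of [11] (see also [13, Prop. 4]) gives

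$$\ell C_s\ge\min_jH(M|Z_j^\ell)-\max_kH(M|Y_k^\ell).\tag{1}$$

For the rest of this section, $J=1$ and $Z=Z_1$. We begin with an upper bound.

**Proposition 1.** *Add any virtual output $Y_0$ to the channel, with $Y_0,Y_1,Y_2$ conditionally independent given $\Xi$. Then*

$$C_s\le\sup_{p(x|s)}\min\{I_1,\ I_2,\ \tfrac12(I_0+\Gamma)\},$$

*where $I_i=\min\{I(X;Y_i|S),\,I(\Xi;Y_i|Z)\}$ and*

$$\Gamma=I(\Xi;Y_0)+I(\Xi;Y_1|Y_0)+I(\Xi;Y_2|Y_0)-I(S;Y_0,Y_1,Y_2).$$

*In the Gaussian model the supremum is restricted to $\mathbb EX^2\le1$.*

The proof is in Appendix A.

For the lower bound, fix $p(x|s)$ and a finite field $\mathbb F$. Let $U_1,U_2$ be finite-valued functions of $\Xi$, and put $U=(U_1,U_2)$. Let $U_0$ be a vector over $\mathbb F$ that is a function of $U_1$ and also a function of $U_2$. Let $V_1,V_2$ be vectors of equal length over $\mathbb F$, with $V_k$ a function of $U_k$. Define

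$$L=V_1-V_2,\qquad R_i=\min\{H(U_i|S),H(U_i|L)\},$$

$$R^*=\min\{R_1,\ R_2,\ \tfrac12[R_0+H(U|S)]\},$$

$$\eta=I(U_1;U_2|U_0)+\max_{\alpha,\beta\in\mathbb F\setminus\{0\}}\big[H(L|U_0)-H(\alpha V_1+\beta V_2|U_0)\big].$$

Both terms of $\eta$ are nonnegative.

**Proposition 2.** *For any such choice, with $|X|\le1$ in the Gaussian model,*

$$C_s\ge R^*-6\eta-H(U_1|Y_1)-H(U_2|Y_2)-I(U;Z|L).\tag{2}$$

The proof is in Appendix B. In our applications, $L$ is what the eavesdropper knows about the pair of legitimate outputs. The encoder fixes a linear hash of $L$. The hashes of $V_1$ and $V_2$ then carry the same information to both receivers, through a constraint that tells the eavesdropper nothing new.

### B. Linear Deterministic Model

Let $X$ and $S$ be binary vectors, with $S$ uniform, and let

$$Y_1=A_1\Xi,\qquad Y_2=A_2\Xi,\qquad Z=B\Xi\tag{3}$$

for arbitrary matrices over $\mathbb F_2$. The shift model of [4] is a special case. Write $A^X$ for the columns of $A$ that multiply $X$, and define

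$$C(A)=\min\left\{\operatorname{rank}A^X,\ \operatorname{rank}\begin{bmatrix}A\\B\end{bmatrix}-\operatorname{rank}B\right\}.$$

This is the one-receiver formula of [4, Prop. 2]. Let $A_0$ be a matrix whose row space is the intersection of the row spaces of $A_1$ and $A_2$.

**Theorem 1.** *The secrecy capacity of the channel (3) is*

$$C_s=\min\left\{C(A_1),\ C(A_2),\ \frac12C(A_0)+\frac12\operatorname{rank}\begin{bmatrix}A_1^X\\A_2^X\end{bmatrix}\right\}.$$

*Proof.* We use two facts. First, by [4, Lemma 1], every conditional entropy $H(A\Xi|A'\Xi)$ is maximized by uniform $\Xi$. Second, for uniform $\Xi$, two linear functions of $\Xi$ are conditionally independent given the linear function whose row space is the intersection of theirs. This is the dimension formula for a sum of subspaces.

For the converse, take $Y_0=A_0\Xi$ in Proposition 1. The first fact gives $I_i\le C(A_i)$. It also shows that

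$$\Gamma=H(Y_0)+H(Y_1|Y_0)+H(Y_2|Y_0)+H(S|Y_1,Y_2)-H(S)$$

is maximized by uniform $\Xi$. By the second fact, the maximum is $H(Y_1,Y_2|S)$, which is the last rank in the theorem.

For achievability, take $\Xi$ uniform and $U_i=A_i\Xi$. Intersect the row space of $B$ with the sum of the row spaces of $A_1$ and $A_2$. The result is the row space of some matrix $P_1A_1-P_2A_2$. Put $V_k=P_kY_k$.

The second fact gives $I(U_1;U_2|U_0)=I(U;Z|L)=0$. Over $\mathbb F_2$ the maximum in $\eta$ is zero, so all the subtracted terms in (2) vanish. Since $L$ is a function of $Z$, we have $R_i\ge C(A_i)$, and (2) matches the converse. ∎

### C. Gaussian Model

Now let

$$Y_k=a_k\Xi+N_k\quad(k=1,2),\qquad Z=b\Xi+N_3,\tag{4}$$

where $a_1,a_2,b\in\mathbb R^2$ are arbitrary row vectors and $S,N_1,N_2,N_3$ are independent standard Gaussians. Label the receivers so that $\|a_1\|\le\|a_2\|$.

The role of rank is played by two functions of a list $\mathcal A$ of row vectors $c=(c_X,c_S)$:

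$$\lambda(\mathcal A)=\tfrac12\log\det\Big(I+\sum_{c\in\mathcal A}c^Tc\Big),\qquad\lambda_X(\mathcal A)=\tfrac12\log\Big(1+\sum_{c\in\mathcal A}c_X^2\Big).$$

Accordingly, let

$$C(a)=\min\{\lambda_X(a),\ \lambda(a,b)-\lambda(b)\}.$$

We also need a substitute for the intersection of row spaces. Write $a\wedge a'$ for the determinant of two vectors. If $\|a\|\le\|a'\|$, define

$$a\sqcap a'=\begin{cases}a,&|a\wedge a'|\le\|a'\|,\\[2pt]\dfrac{\|a'\|}{|a\wedge a'|}\,a,&\text{otherwise.}\end{cases}$$

If $\|a\|>\|a'\|$, exchange the two vectors. Put $a_0=a_1\sqcap a_2$.

**Theorem 2.** *There is a universal constant $c_0$ such that, for all gains, the secrecy capacity of the channel (4) is within $c_0$ of*

$$\min\{C(a_1),\ C(a_2),\ \tfrac12C(a_0)+\tfrac12\lambda_X(a_1,a_2)\}.$$

In the proof, $\approx$ and $\lesssim$ denote equality and inequality up to an additive universal constant. All lists have at most ten entries. We say that a list *covers* $c$ if $c$ is a combination of its entries with coefficients in $[-1,1]$, plus a vector of norm at most 1. The next two lemmas are proved in Appendix C.

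**Lemma 1.**

*(a) If $\mathcal A$ covers $c$, then $\lambda(\mathcal A,c)\approx\lambda(\mathcal A)$ and $\lambda_X(\mathcal A,c)\approx\lambda_X(\mathcal A)$.*

*(b) Each of $a$ and $a'$ covers $a\sqcap a'$, and $\lambda(a)+\lambda(a')\lesssim\lambda(a,a')+\lambda(a\sqcap a')$.*

*(c) $\lambda(a,c-c')\lesssim\max\{\lambda(a,c),\lambda(a,c')\}$.*

**Lemma 2.** *Let $X$ be uniform on $[-1,1]$ and independent of $S$. Put $[c]=\lfloor c\Xi\rfloor$ and $Y_c=c\Xi+N$, with independent standard Gaussian $N$. Then $H([c]\mid Y_c)\approx0$ and $I(\Xi;Y_c\mid[c])\approx0$. For a list $\mathcal A$, the tuple $[\mathcal A]=([c])_{c\in\mathcal A}$ satisfies*

$$H([\mathcal A])\approx\lambda(\mathcal A),\qquad H([\mathcal A]\mid S)\approx\lambda_X(\mathcal A).$$

*Proof of Theorem 2.* For the converse, use Proposition 1 with $Y_0=a_0\Xi+N_0$, where $N_0$ is a new standard Gaussian. Every term there, including $-I(S;Y_0,Y_1,Y_2)$, is the differential entropy of a scalar, possibly conditional, minus a constant that does not depend on $p(x|s)$.

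Since $\mathbb E\,\Xi\Xi^T\preceq2I$, the mean square error of any linear estimator is at most twice its value for $\Xi\sim\mathcal N(0,I)$. Each term therefore exceeds its value for that distribution by at most half a bit. Hence $I_i\lesssim C(a_i)$ and

$$\Gamma\lesssim\lambda(a_0,a_1)+\lambda(a_0,a_2)-\lambda(a_0)-\lambda(a_0,a_1,a_2)+\lambda_X(a_0,a_1,a_2).$$

By Lemma 1(a) and (b), $\Gamma\lesssim\lambda_X(a_1,a_2)$. This proves the converse.

For achievability, take $X$ as in Lemma 2. We define integer-valued auxiliary variables and reduce them modulo a prime $p$. An integer variable $Q$ of finite entropy has $H(Q\mid Q\bmod p)\to0$ as $p\to\infty$. So any fixed finite collection of entropies can be estimated before the reduction.

The maximum in $\eta$ ranges over a set that grows with $p$, so we bound it first. For $\alpha\beta\ne0$,

$$H(\alpha V_1+\beta V_2|U_0)\ge H(V_1|U_2)\ge H(V_1|U_0)-I(U_1;U_2|U_0),$$

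and likewise with the indices exchanged. Therefore

$$\eta\le2I(U_1;U_2|U_0)+H(L|U_0)-\max_kH(V_k|U_0).\tag{5}$$

Lemma 2 also gives

$$H(U_k|Y_k)\lesssim H(U_k\mid[a_k]),\qquad I(U;Z|L)\lesssim H([b]\mid L)-H([b]\mid U).\tag{6}$$

We consider two cases.

*Case 1: $|a_1\wedge a_2|\le\|a_2\|$.* Here $a_0=a_1$, so $a_2$ covers $a_1$. Put $v=a_1\sqcap b$ and choose

$$V_1=[v],\qquad V_2=0,\qquad U_0=U_1=U_2=([a_1],[v]).$$

Then $\eta=0$ and $H(U_k\mid[a_k])\approx0$. By (6) and Lemma 1(b),

$$I(U;Z|L)\lesssim\lambda(b)-\lambda(v)-\lambda(a_1,b)+\lambda(a_1)\lesssim0.$$

Since $b$ covers $v$, we have $H(U_0|L)\ge H(U_0\mid L,[b])\approx\lambda(a_1,b)-\lambda(b)$. Also $H(U_0|S)\approx\lambda_X(a_1)$. Thus (2) gives $C_s\gtrsim R^*=R_0\gtrsim C(a_1)$, which suffices.

*Case 2: $|a_1\wedge a_2|>\|a_2\|$.* Write $b=\mu_1a_1-\mu_2a_2$ and let $\Delta=\max\{1,|\mu_1|,|\mu_2|\}$. Put $v_k=\mu_ka_k/\Delta$ and $v=v_1-v_2=b/\Delta$. Choose

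$$U_0=[a_0],\qquad V_k=[v_k],\qquad U_k=([a_k],[a_0],[v_k]).$$

Then $L-[v]\in\{0,1\}$, the vector $b$ covers $v$, and $a_k$ covers both $a_0$ and $v_k$. As in Case 1, $R_i\gtrsim C(a_i)$ and $H(U_k|Y_k)\approx0$. Moreover $H(U|S)\approx\lambda_X(a_1,a_2)$.

Lemma 1(b) gives $I(U_1;U_2|U_0)\approx0$. Then (5) and Lemma 1(c) give $\eta\approx0$.

It remains to bound the leakage. By (6),

$$I(U;Z|L)\lesssim[\lambda(b)-\lambda(v)]-[\lambda(a_1,a_2,b)-\lambda(a_1,a_2)].$$

The first bracket is at most $\log\Delta$. The matrix $\Sigma=a_1^Ta_1+a_2^Ta_2$ has least eigenvalue at least $\det\Sigma/\operatorname{tr}\Sigma\ge\frac12$, so $I+\Sigma\preceq3\Sigma$. The second bracket is therefore

$$\tfrac12\log\big(1+b(I+\Sigma)^{-1}b^T\big)\ge\tfrac12\log\Big(1+\frac{\mu_1^2+\mu_2^2}3\Big)\gtrsim\log\Delta.$$

Hence $I(U;Z|L)\approx0$, and (2) completes the proof. ∎

The third term of Theorem 2 reflects an interaction between secrecy and multicast. Let all input gains be $\rho^3$, and let the three interference gains be distinct fixed multiples of $\rho^2$. Up to constants, either receiver alone can be served secretly at rate $2\log\rho$. Both can be served at rate $2\log\rho$ if secrecy is dropped. Serving both secretly allows only $\frac32\log\rho$.

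## III. Two Readers and Several Eavesdroppers

### A. Gaussian Model

Consider the family of channels

$$Y_k=\rho^3X+\rho g_kS+N_k,\qquad Z_j=\rho^3X+\rho f_jS+N_j',\tag{7}$$

with standard Gaussian interference and noises. The *slopes* $g_1,g_2,f_1,\dots,f_J$ are fixed and distinct, and $\rho\to\infty$. Constants in $O(\cdot)$ may depend on the slopes but not on $\rho$.

For $J=1$, Theorem 2 gives $C_s=\log\rho+O(1)$ for all such slopes. The next theorem shows that with three eavesdroppers even the coefficient of $\log\rho$ depends on their arithmetic.

**Theorem 3.** *Let $J\ge3$, and let the slopes in (7) be distinct rational numbers.*

*(a) There is $\kappa<\infty$, depending only on the slopes, such that*

$$C_s\le\frac{2}{3+1/\kappa}\log\rho+O(1).$$

*For $(g_1,g_2)=(1,-1)$ and $(f_1,f_2,f_3)=(0,3,-3)$, one can take $\kappa=11$, which gives the coefficient $11/17$.*

*(b) Every neighborhood of $(g_1,g_2)$ contains a pair of receiver slopes for which, with the same eavesdroppers,*

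$$C_s\ge\tfrac23\log\rho-O(1).$$

Part (a) uses the entropy form of the Katz–Tao inequality [17]. It appears in [18, Thm. 5], where this form is attributed to Tao and Vu. Appendix D recalls the proof.

**Lemma 3.** *If $P,Q$ are jointly distributed discrete random variables of finite entropy in an abelian group, then*

$$H(P-Q)\le4H(P)+4H(Q)+3H(P+Q)-5H(P,Q).$$

*Proof of Theorem 3(a).* Fix $\rho\ge1$ and a reliable and secure sequence of codes of rate $R$, and take $n$ large. Define, coordinate by coordinate,

$$x=\lfloor\rho^3X^n\rfloor,\qquad s=\lfloor\rho S^n\rfloor,\qquad T=\lfloor x/\rho\rfloor,\qquad y_g=x+gs.$$

Write $\xi=(x,s)$. Its entropy is finite by the power constraint.

For each slope $g$ of the channel, the coordinates of $y_g$ lie in a fixed lattice. The corresponding output is $y_g$ plus a bounded rounding error plus noise. Hence the entropy of $y_g$ given the output is $O(n)$, and so is the information that the output carries about $W$ given $y_g$. Also, the coordinates of $T-\lfloor y_g/\rho\rfloor$ and of $y_g-\rho T$ have second moments $O(1)$ and $O(\rho^2)$, respectively. Thus $H(T|y_g)=O(n)$ and

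$$H(y_g|T)\le n\log\rho+O(n).\tag{8}$$

Reliability and secrecy now give

$$H(W|y_{g_k})=O(n),\qquad I(W;y_{f_j},T)=O(n).$$

In particular $H(W|T)\ge nR-O(n)$. Put $u=H(\xi|W,T)$. Since $(y_{g_1},y_{g_2})$ determines $\xi$, we obtain

$$\begin{aligned}H(\xi|T)&=u+nR+O(n),\\H(y_{f_j}|T)&\le u+O(n),\\H(y_{g_1}|T)+H(y_{g_2}|T)&\ge u+2nR-O(n).\end{aligned}\tag{9}$$

For a nonzero rational linear combination $P$ of $x$ and $s$, define

$$e(P)=H(P|T)-\tfrac12H(\xi|T).$$

Rescaling $P$ does not change $e(P)$. Let $e^*=\max_{j\le3}e(y_{f_j})$. It is nonnegative because two linearly independent combinations determine $\xi$. From (9),

$$2e^*\le u-nR+O(n),\qquad e(y_{g_1})+e(y_{g_2})\ge nR-O(n).\tag{10}$$

Apply Lemma 3 for each value of $T$ and average. For linearly independent combinations $P,Q$, this gives

$$e(P-Q)\le4e(P)+4e(Q)+3e(P+Q).\tag{11}$$

Say that a pair $(P,Q)$ has level $\nu$ if $e(P)$, $e(Q)$ and $e(P+Q)$ are all at most $11^\nu e^*$. There are rational multiples $P_0$ of $y_{f_1}$ and $Q_0$ of $y_{f_2}$ with $P_0+Q_0=y_{f_3}$. This pair has level 0. If $(P,Q)$ has level $\nu$, then so do $(Q,P)$ and $(P+Q,-Q)$. By (11), the pair $(P,-Q)$ has level $\nu+1$.

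These three involutions generate $GL_2(\mathbb Z)$. Every nonzero rational combination of $x$ and $s$ is proportional to a primitive integer combination of $P_0$ and $Q_0$, and hence to an entry of some pair reached in this way. Thus $e(y_{g_k})\le\kappa e^*$ for $k=1,2$, with $\kappa$ depending only on the slopes.

By (10), $u\ge(1+1/\kappa)nR-O(n)$. Combining this with (8) and the last line of (9) gives

$$(3+1/\kappa)nR\le2n\log\rho+O(n),$$

as claimed.

In the stated example, take $P=2y_0$ and $Q=-y_{\pm3}$. Then $P+Q=y_{\mp3}$ and $P-Q=3y_{\pm1}$. One application of (11) gives $\kappa=11$. ∎

For part (b), the transmitter uses its strong input to announce the difference between the actual interference and one of its own choosing. The following lemma describes the effect.

**Lemma 4.** *For each $\rho$, let $M,x^*,s^*$ be functions of a finite-valued random variable $\omega$, with $x^*,s^*$ real and bounded by $O(\rho)$. Suppose that, for $k=1,2$, distinct values of $x^*+g_ks^*$ are separated by a positive constant independent of $\rho$. Then the channel (7) has*

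$$C_s\ge\min_jH(M\mid x^*+f_js^*)-\max_kH(M\mid x^*+g_ks^*)-O(1).$$

*Proof.* Draw $\omega$ independently of $S$, put $T=\lfloor\rho S-s^*\rfloor$, and send $X=\rho^{-3}(\rho^{3/2}T+x^*)$. Then $\mathbb E[X^2|\omega]=O(1/\rho)$, so the power constraint holds for large $\rho$. The output with slope $g$ is

$$\big[(\rho^{3/2}+g)T+x^*+gs^*\big]+g\varepsilon+N,\qquad0\le\varepsilon<1.$$

At receiver $k$, for large $\rho$, the bracket determines $x^*+g_ks^*$, and its possible values are separated by a positive constant. Its entropy given $Y_k$ is therefore $O(1)$. Hence $H(M|Y_k)\le H(M\mid x^*+g_ks^*)+O(1)$.

For an eavesdropper, note that $I(\omega;T)\le I(s^*;\rho S-s^*)=O(1)$. Given $T$ and $x^*+f_js^*$, the output $Z_j$ reduces to $f_j\varepsilon+N$, which carries $O(1)$ bits about $M$. Hence $H(M|Z_j)\ge H(M\mid x^*+f_js^*)-O(1)$. Now apply (1) with $\ell=1$. ∎

*Proof of Theorem 3(b).* Let $\tau=2$ and $\theta=\tau^{1/3}$. Take receiver slopes $c_1\theta$ and $c_2\theta^2$, where $c_1,c_2$ are nonzero rationals with $c_1c_2\tau\ne f_j^2$ for all $j$. Such pairs are dense in $\mathbb R^2$.

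Let $K=\lceil\rho^{1/3}\rceil$, and let $\omega=(x_0,x_1,s_0,s_1)$ be uniform on $\{0,\dots,K-1\}^4$. Put $\tilde x=x_0+x_1\theta$ and $\tilde s=s_0+s_1\theta$. Then

$$\begin{aligned}\tilde x+c_1\theta\tilde s&=x_0+(x_1+c_1s_0)\theta+c_1s_1\theta^2,\\\tilde x+c_2\theta^2\tilde s&=(x_0+c_2\tau s_1)+x_1\theta+c_2s_0\theta^2,\\\tilde x+f_j\tilde s&=(x_0+f_js_0)+(x_1+f_js_1)\theta.\end{aligned}\tag{12}$$

The numbers $1,\theta,\theta^2$ are linearly independent over $\mathbb Q$. Each of the first two lines therefore determines

$$M=(x_1+c_1s_0,\ x_0+c_2\tau s_1).\tag{13}$$

The third line together with $M$ determines $f_js_0-c_2\tau s_1$ and $f_js_1-c_1s_0$. Since $f_j^2\ne c_1c_2\tau$, they determine all of $\omega$. The third line takes $O(K^2)$ values, so

$$H(M\mid\tilde x+f_j\tilde s)=H(\omega)-H(\tilde x+f_j\tilde s)\ge2\log K-O(1).\tag{14}$$

After clearing a fixed denominator, the difference of two distinct values of the first or second line is a nonzero element of $\mathbb Z[\theta]$ with coefficients $O(K)$. Its norm is a nonzero integer and its other two conjugates are $O(K)$. Its magnitude is therefore at least a constant times $K^{-2}$. Lemma 4 applies with $x^*=K^2\tilde x$ and $s^*=K^2\tilde s$, and (14) gives the result. ∎

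### B. Comparison with the Linear Deterministic Model

Theorem 3 rules out every formula of the kind found in Theorem 2.

**Corollary 1.** *For two receivers and any fixed $J\ge3$, the scalar Gaussian secrecy capacity cannot be approximated to within a constant by a function of the following data: the integer parts of the log-magnitudes of the nonzero gains, and the integer parts of $\lambda(\mathcal A)$ and $\lambda_X(\mathcal A)$ for all sublists $\mathcal A$ of the gain vectors.*

*Proof.* In (7), take distinct nonzero rational slopes and $\rho=c2^m$. For nonempty $\mathcal A$, each listed quantity has the form $i\log\rho+\psi+o(1)$ before rounding. Here $i\in\{1,3,4\}$, and $\psi$ is continuous in the slopes. Choose $c>0$ so that none of the numbers $i\log c+\psi$ is an integer. A sufficiently small perturbation from Theorem 3(b) then leaves all the integer parts unchanged for large $m$. The two secrecy capacities differ by at least a positive multiple of $m$. ∎

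The failure also occurs under the exact correspondence of [4], which pairs a gain $2^r$ with $D^{q-r}$, where $D$ is the $q\times q$ down-shift matrix.

**Theorem 4.** *Let $m\ge6$ be a multiple of 3 and let $q=3m$. Consider the deterministic outputs $X\oplus D^{q-m-i}S$ and the Gaussian outputs $2^{3m}X+2^{m+i}S+N$. In both models, $i=1,2$ are the receivers and $i=0,3,6$ are the eavesdroppers. There is $\delta>0$, independent of $m$, such that*

$$C_s^{\rm det}\ge\tfrac23m-12,\qquad C_s^{\rm Gauss}\le\big(\tfrac23-\delta\big)m+O(1).$$

*Proof.* The Gaussian bound is Theorem 3(a) with $\rho=2^m$ and slopes $2^i$.

For the deterministic bound, identify binary vectors with polynomials in $\theta$ over $\mathbb F_2$, with the top entry as the coefficient of $\theta^{q-1}$. Let $s$ be the polynomial of degree less than $m$ formed by the top $m$ bits of $S$. Output $i$ is $X+\theta^is+\varepsilon_i$, where $\varepsilon_i$ consists of $i$ bits.

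Put $\tau=\theta^3$. Let $x_0,x_1,s_0,s_1$ be independent uniform polynomials in $\tau$ of degree less than $m/3$. Define $\omega,\tilde x,\tilde s,M$ as in (12) and (13), with $c_1=c_2=1$ and $f_j\in\{1,\tau,\tau^2\}$. Send $X=\theta^{2m}T+\tilde x$, where $T=s+\tilde s$. Note that $T$ is independent of $\omega$. Output $i$ is equivalent to the pair

$$(T,\ \tilde x+\theta^i\tilde s+\varepsilon_i).$$

By (12), $H(M|Y_k)\le2$. Since $f_j^2\ne\tau$, the equality in (14) still holds. Here $H(\omega)=4m/3$ and $H(\tilde x+f_j\tilde s)\le2m/3+4$. The term $\varepsilon_i$ reveals at most 6 more bits, so $H(M|Z_j)\ge2m/3-10$. The claim follows from (1). ∎

In this example one output has rank $3m$, and any larger set of outputs has rank $4m+O(1)$. These agree with the Gaussian values of $\lambda$ up to a constant. The gap is therefore not caused by a loss of rank.

### C. Two Eavesdroppers

The hypothesis $J\ge3$ in Theorem 3(a) cannot be weakened. We show this by compressing a binary code of Khisti [13, Prop. 5], which he used to obtain $\log_32\approx0.63$ secure degrees of freedom on a channel without state.

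**Proposition 3.** *For $J=2$, $(g_1,g_2)=(1,-3)$ and $(f_1,f_2)=(0,3)$, the channel (7) satisfies $\liminf_{\rho\to\infty}C_s/\log\rho\ge2/3$.*

*Proof.* Let $\omega_1,\omega_2$ be independent and uniform on $\{0,1\}^d$, where $d=\lfloor(\frac23-\epsilon)\log\rho\rfloor$. Put $M=\omega_1\oplus\omega_2$. Each integer vector $\omega_1\pm\omega_2$ determines $M$ and has i.i.d. coordinates of entropy $3/2$.

Take a prime $p\in[\rho,2\rho]$ and a uniformly random homomorphism $\varphi:\mathbb Z^d\to\mathbb F_p$. Two distinct values of $\omega_1+\omega_2$ collide under $\varphi$ with probability $1/p$, and there are $o(p)$ typical values. The same holds for $\omega_1-\omega_2$. So some $\varphi$ has $H(M\mid\varphi(\omega_1\pm\omega_2))=o(d)$ for both signs.

Represent $\mathbb F_p$ by $\{0,\dots,p-1\}$, and define $x^*,s^*$ by $2x^*=\varphi(\omega_1)$ and $x^*+3s^*=\varphi(\omega_2)$. Each eavesdropper's combination is then independent of $M$. The receivers' combinations satisfy

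$$3(x^*+s^*)=\varphi(\omega_1)+\varphi(\omega_2),\qquad x^*-3s^*=\varphi(\omega_1)-\varphi(\omega_2).$$

Lemma 4 gives $C_s\ge d-o(d)$. Let $\epsilon\to0$. ∎

## IV. Concluding Remarks

For two receivers and one eavesdropper, the deterministic view of [4] gives an exact rank formula and a constant-gap Gaussian approximation. We have not evaluated or optimized the constant. For three or more eavesdroppers, no approximation based on rounded gains and determinants is possible. A rate near $\frac23\log\rho$ forces three linear combinations of input and interference to have low entropy. At rational gains this forces low entropy at the receivers as well.

We have not determined whether a constant-gap formula exists for exactly two eavesdroppers. Proposition 3 shows that any obstruction there must be finer than rationality of the gains. The exact coefficient of $\log\rho$ at the rational points of Theorem 3 is also open.

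## Appendix A: Proof of Proposition 1

Let $p(x|s)$ be the input distribution at a uniformly chosen time. For $i=0,1,2$,

$$I(W;Y_i^n)\le I(X^n;Y_i^n|S^n),\qquad I(W;Y_i^n)\le I(W;Z^n)+I(\Xi^n;Y_i^n|Z^n).$$

As in [4, App. A], memorylessness and secrecy give $I(W;Y_i^n)\le nI_i+o(n)$. Fano's inequality then yields the bounds $I_1$ and $I_2$. It also yields

$$2nR-o(n)\le I(W;Y_0^n)+\big[I(W;Y_0^n)+I(W;Y_1^n|Y_0^n)+I(W;Y_2^n|Y_0^n)\big].$$

It remains to bound the bracket by $n\Gamma$. Write each of its terms as $I(\Xi^n;\cdot\,|\,\cdot)-I(\Xi^n;\cdot\,|\,\cdot,W)$. By memorylessness, the positive parts sum to at most

$$n[I(\Xi;Y_0)+I(\Xi;Y_1|Y_0)+I(\Xi;Y_2|Y_0)].$$

Let $\mathbf Y=(Y_0,Y_1,Y_2)$. Conditional independence of the outputs gives

$$I(\Xi^n;Y_2^n|Y_0^n,W)\ge I(\Xi^n;Y_2^n|Y_0^n,Y_1^n,W).$$

So the subtracted parts sum to at least

$$I(\Xi^n;\mathbf Y^n|W)\ge I(S^n;\mathbf Y^n,W)\ge\sum_{t=1}^nI(S[t];\mathbf Y[t])\ge nI(S;\mathbf Y).$$

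Here we used that the state is i.i.d. and independent of both $W$ and the chosen time. ∎

## Appendix B: Proof of Proposition 2

We need a variant of the leftover hash lemma.

**Lemma 5.** *Let $(U^\ell,E^\ell)$ be i.i.d. with $U$ finite-valued. Fix finitely many functions $\phi_i$ and numbers $\gamma_i$, each satisfying $\gamma_i=0$ or $0<\gamma_i<H(\phi_i(U)|E)$. Let $\Phi$ be an independent random map into a set of size $N$. Suppose that any two sequences $u,u'$ compatible with the same value of $E^\ell$ satisfy one of the following:*

- *$\Pr\{\Phi(u)=\Phi(u')\}\le1/N$;*
- *for some $i$, $\phi_i(u)=\phi_i(u')$ in every coordinate and $\Pr\{\Phi(u)=\Phi(u')\}\le2^{\ell\gamma_i}/N$.*

*Then, in total variation averaged over $\Phi$, the variable $\Phi(U^\ell)$ is asymptotically uniform and independent of $E^\ell$.*

*Proof.* Discard the indices with $\gamma_i=0$, since they fall under the first alternative. Choose $\epsilon>0$ with $\gamma_i+\epsilon<H(\phi_i(U)|E)$ for the rest. Let $\tilde p(u|e)$ equal $p(u|e)$ if $p(\phi_i(u)|e)\le2^{-\ell(\gamma_i+\epsilon)}$ for all $i$, and zero otherwise. By the law of large numbers, its total mass $\mu(e)$ tends to 1 in mean.

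Summing over pairs $u,u'$ gives

$$N\,\mathbb E\sum_y\tilde p(\Phi^{-1}(y)|e)^2\le\mu(e)^2+O(2^{-\ell\epsilon}).$$

By Cauchy–Schwarz, $\mathbb E\sum_y|\tilde p(\Phi^{-1}(y)|e)-\mu(e)/N|=O(2^{-\ell\epsilon/2})$. ∎

*Step 1: the hashes.* Fix rates $r_0,r_1,r_2\ge0$ and draw the following independently and uniformly:

- a map $F_0$ from the values of $U_0^\ell$ to a set of size $N_0=\lfloor2^{\ell r_0}\rfloor$;
- a linear map $\Lambda$ into an $\mathbb F$-vector space of the largest size $N_1\le2^{\ell r_1}$, to be applied to both vectors $\bar V_k=(U_0^\ell,V_k^\ell)$;
- maps $F_1,F_2$ from the values of $U_1^\ell,U_2^\ell$ to the cyclic group of size $N_2=\lfloor2^{\ell r_2}\rfloor$.

We apply Lemma 5 twice:

$$\Phi=(F_0,\Lambda\bar V_1,\Lambda\bar V_2,F_1,F_2)\ \text{ with }E=S,\qquad\Psi=(F_0,\Lambda\bar V_1,F_1,F_2)\ \text{ with }E=L.$$

For two sequences $u,u'$, let $\delta_k$ be the difference of their values of $\bar V_k$, and let $d=\dim\operatorname{span}(\delta_1,\delta_2)$. Let $\chi_i$ indicate that their $U_i$-sequences agree. The collision probability of $\Phi$, multiplied by the size of its range, is

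$$N_0^{\chi_0}N_1^{2-d}N_2^{\chi_1+\chi_2}.$$

If $\chi_0=0$, then $\chi_1=\chi_2=0$ and $\delta_1,\delta_2$ share a nonzero first block. In that case either $d=2$ and the product is 1, or $\delta_1=\delta_2$ and the $L$-sequences agree.

For $\Psi$, only pairs with the same $L$-sequence matter. These have $\delta_1=\delta_2$, and the corresponding product is $N_0^{\chi_0}N_1^{1-d}N_2^{\chi_1+\chi_2}$.

The table lists all cases in which a product can exceed 1.

| Row | $E$ | $(\chi_0,\ \chi_1+\chi_2,\ d)$ | Function $\phi$ that agrees | Exponent $\gamma$ |
|---|---|---|---|---|
| 1 | $S$ | $(0,0,1)$ | $L$ | $r_1$ |
| 2 | $S$ | $(1,0,2)$ | $U_0$ | $r_0$ |
| 3 | $S$ | $(1,0,1)$ | $(U_0,\alpha V_1+\beta V_2)$, some $(\alpha,\beta)\ne0$ | $r_0+r_1$ |
| 4 | $S$ | $(1,0,0)$ | $(U_0,V_1,V_2)$ | $r_0+2r_1$ |
| 5 | $S$ | $(1,1,1)$ | $U_1$ or $U_2$ | $r_0+r_1+r_2$ |
| 6 | $S$ | $(1,1,0)$ | $(U_1,V_2)$ or $(U_2,V_1)$ | $r_0+2r_1+r_2$ |
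| 7 | $S$ | $(1,2,0)$ | $U$ | $r_0+2r_1+2r_2$ |
| 8 | $L$ | $(1,0,1)$ | $U_0$ | $r_0$ |
| 9 | $L$ | $(1,0,0)$ | $(U_0,V_1)$ | $r_0+r_1$ |
| 10 | $L$ | $(1,1,0)$ | $U_1$ or $U_2$ | $r_0+r_1+r_2$ |
| 11 | $L$ | $(1,2,0)$ | $U$ | $r_0+r_1+2r_2$ |

*Step 2: the rates.* Note that $R_0\le R^*\le H(U|L)$. We may therefore choose the nonnegative rates

$$r_0=R_0,\qquad r_2=\min\{R^*-R_0,\ H(U|L)-R^*\},\qquad r_1=R^*-r_0-r_2.$$

We claim that every row satisfies

$$\gamma\le H(\phi|E)+2\eta.\tag{15}$$

Rows 2, 5, 7, 8, 10 and 11 satisfy $\gamma\le H(\phi|E)$ by the definitions. If $r_1=0$, the other rows follow from these by monotonicity of entropy.

Suppose $r_1>0$. Then $H(U|L)=R^*+r_2=r_0+r_1+2r_2$. Consequently,

$$H(U|U_2,V_1)=H(U|L)-H(U_2|L)\le r_2,\tag{16}$$

$$H(U_1|U_0,V_1)\le H(U_1|U_2,V_1)+I(U_1;U_2|U_0)\le r_2+\eta,\tag{17}$$

and the same bounds hold with the indices exchanged. For $\alpha\beta\ne0$, the definition of $\eta$ gives

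$$H(U|U_0,\alpha V_1+\beta V_2)\le H(U|U_0,L)+\eta\le r_1+2r_2+\eta.\tag{18}$$

Now use the inequality $H(\phi|E)\ge H(\psi|E)-H(\psi|\phi)$.

- With $\psi=U$ and row 7, we get row 1 from the value of $H(U|L)$, row 3 with $\alpha\beta\ne0$ from (18), row 4 from two uses of (17), and row 6 from (16).
- With $\psi=U_k$ and rows 5 and 10, we get row 3 with $\alpha\beta=0$ and row 9 from (17).

This proves (15).

Fix $\epsilon>0$ and replace each $r_i$ by $(r_i-2\eta-\epsilon)^+$. Each exponent is a combination of the rates with nonnegative integer coefficients. It therefore either becomes zero or falls to at most $H(\phi|E)-\epsilon$. Lemma 5 now applies to both $\Phi$ and $\Psi$, and we fix hashes for which both total variation distances tend to zero. The new rates sum to some $R'\ge R^*-6\eta-3\epsilon$.

*Step 3: the code.* Define

$$M=(F_0,\Lambda\bar V_1,F_1),\qquad T=(\Lambda(\bar V_1-\bar V_2),\ F_1-F_2).$$

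For each $k$, the pair $(T,U_k^\ell)$ determines $M$. Hence

$$H(M|T,Y_k^\ell)\le\ell H(U_k|Y_k).\tag{19}$$

The first component of $T$ is a function of $L^\ell$, and $(M,F_1-F_2)$ is a bijective image of $\Psi$. So $M$ is asymptotically uniform and independent of $(T,L^\ell)$. It follows that

$$H(M|T,Z^\ell)\ge H(M|T,L^\ell)-I(U^\ell;Z^\ell|L^\ell)=\ell R'-\ell I(U;Z|L)-o(\ell).\tag{20}$$

Finally, $(M,T)$ is a bijective image of $\Phi$, so it is asymptotically uniform and independent of $S^\ell$. Make it exactly uniform and independent of $S^\ell$, and keep the conditional law of $X^\ell$ given $(M,T,S^\ell)$. Where that law is undefined, send any fixed admissible input.

The joint distribution changes by $o(1)$ in total variation. Since $M$ takes $2^{O(\ell)}$ values, (19) and (20) change by $o(\ell)$. Apply (1) for each value of $T$, bound the maximum over $k$ by the sum, and average over $T$. Letting $\ell\to\infty$ and then $\epsilon\to0$ gives (2). ∎

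## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) By Cauchy–Schwarz, $c^Tc\preceq(|\mathcal A|+1)(I+\sum_{a\in\mathcal A}a^Ta)$. Take determinants for $\lambda$, and the first diagonal entry for $\lambda_X$.

(b) Assume $\|a\|\le\|a'\|$ and $a'\ne0$, and put $c=a\sqcap a'$. Clearly $a$ covers $c$. The component of $c$ along $a'$ has length at most $\|a'\|$, and the orthogonal component has length $|c\wedge a'|/\|a'\|\le1$. So $a'$ covers $c$.

If $c=a$, the inequality is immediate. Otherwise $\|a'\|\ge\|a\|>1$, and

$$\lambda(a)+\lambda(a')\le1+\log(\|a\|\|a'\|)=1+\log|a\wedge a'|+\log\|c\|\le1+\lambda(a,a')+\lambda(c).$$

(c) We have $\lambda(a,c)=\lambda(a)+\frac12\log(1+\|c\|_a^2)$, where $\|c\|_a^2=c(I+a^Ta)^{-1}c^T$. Apply the triangle inequality to this norm. ∎

*Proof of Lemma 2.* The integer $[c]-\lfloor Y_c\rfloor$ has bounded second moment, and hence bounded entropy. Given $[c]$, the signal $c\Xi$ lies in a known unit interval, so $I(\Xi;Y_c\mid[c])$ is bounded. Both bounds also hold given $S$.

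For a list, let $Y_{\mathcal A}$ consist of the outputs $Y_c$ with independent noises. Expanding $I(\Xi;[\mathcal A],Y_{\mathcal A})$ in two ways gives $H([\mathcal A])\approx I(\Xi;Y_{\mathcal A})$.

Since $\operatorname{Cov}\Xi\preceq I$, this mutual information is at most $\lambda(\mathcal A)$. Moreover, the best linear estimate of $\Xi$ from $Y_{\mathcal A}$ has error covariance at most $(I+\sum c^Tc)^{-1}$. Hence

$$I(\Xi;Y_{\mathcal A})\ge h(\Xi)-\log(2\pi e)+\lambda(\mathcal A)\approx\lambda(\mathcal A).$$

The same argument in one dimension, given $S$, proves the statement for $\lambda_X$. ∎

## Appendix D: Proof of Lemma 3

This is the argument of [17], [18]. Put $\mathsf H=H(P,Q)$, and let $Q'$ be a conditionally independent copy of $Q$ given $P$. The triple $(P,Q,Q')$ has entropy $2\mathsf H-H(P)$.

Form a Markov chain of four copies $(P_i,Q_i,Q_i')$ of this triple. Consecutive copies share the following values and are conditionally independent given them:

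$$(P_1+Q_1,\ P_1+Q_1')=(P_2+Q_2,\ P_2+Q_2'),$$

$$(Q_2,Q_2')=(Q_3,Q_3'),\qquad(P_3+Q_3,\ Q_3')=(P_4+Q_4,\ Q_4').$$

The entropy of the chain is the sum of the entropies of the four copies minus those of the shared values. It is therefore at least

$$8\mathsf H-4H(P)-3H(Q)-3H(P+Q).$$

On the other hand, $P_4-Q_4'=P_3-Q_4+Q_1-Q_1'$. So the tuple $(P_1,Q_1,Q_1',P_3,Q_4)$ determines $P_4-Q_4'$. Together with $(P_4,Q_4')$, it determines the whole chain. The entropy of the chain is thus at most

$$[2\mathsf H-H(P)]+H(P)+H(Q)+[\mathsf H-H(P-Q)].$$

Comparing the two bounds proves the lemma. ∎
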